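\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Def}{Definition}[section]
\newtheorem{Lemma}[Def]{Lemma}
\newtheorem{theorem}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Model}[Def]{Model}
\newtheorem{Prob}[Def]{Control task}

\newcommand{\R}{\mathbb R}
\newcommand{\Pot}{\mathbb V}
\newcommand{\cB}{\mathbb B}
\newcommand{\xd}{x_{\mathrm{des}}}
\newcommand{\mxd}{\overline{x}_{\mathrm{des}}}
\newcommand{\act}{\alpha_{\mathrm{ct}}}
\newcommand{\adt}{\alpha_{\mathrm{dt}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Instantaneous control of Cucker--Smale systems:\\
short proofs of rate comparison and set-point convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
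\maketitle

\begin{abstract}
We give short, self-contained proofs of two results of Happ, Jacob and Totzeck on instantaneous rolling horizon control (IRHC) of Cucker--Smale-type systems with normalized gain $0<\eta<1$. The first concerns a center of mass steered by one external agent: the semi-explicit Euler scheme accelerates the decay of modes that are underdamped in discrete time and slows the decay of modes that are overdamped in continuous time. We obtain this from two values of a characteristic polynomial, without computing its roots. The second is set-point convergence of the fully actuated system with bounded alignment strength and Lipschitz interaction force. Provided that the position gain dominates the Lipschitz constant and the time step satisfies an explicit bound, discrete-time convergence follows from one energy inequality of heavy-ball type. The argument removes the earlier restriction $\eta\le1/66$ and yields exponential decay.
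\end{abstract}

\section{Introduction}

In the model of Cucker and Smale \cite{CS}, each particle adjusts its velocity to those of the others. We consider a controlled variant in which the particles also interact through a pair potential. A cheap way to steer such a system is \emph{instantaneous rolling horizon control} (IRHC), which improves a reference input by one gradient step on the cost of the next time step. Happ, Jacob and Totzeck derived the resulting feedback and its port-Hamiltonian structure in \cite{HJT1}. In \cite{HJT2}, they compared it with a feedback from \emph{interconnection and damping assignment passivity-based control} (IDA-PBC) \cite{IDA}.

The stability theory in \cite{HJT2} consists of two statements. The main result proved there, \cite[Lemma~3.7]{HJT2}, compares the discrete- and continuous-time decay rates of the center of mass. In the overdamped case, its proof starts from the root formulas, identifies the dominant root by a trace estimate, and inverts an auxiliary function containing a square root. The other statement is the convergence theorem \cite[Theorem~3.3]{HJT2} for the fully actuated nonlinear system, which is imported from \cite{HJT1}. According to \cite{HJT2}, its discrete-time part rests on a technical estimate for a modified Hamiltonian, and it assumes that the normalized gain satisfies $\eta\le1/66$. We know of no other proofs of these two statements.

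Here we prove both in full, starting from the definition of the algorithm. For the rate comparison (Theorem~\ref{thm:rates}), the sign of the discrete characteristic polynomial at one point determines both the damping regime and the order of the rates. The test point appears as an intermediate bound in \cite[Appendix~A]{HJT2}, and we keep the determinant argument given there for underdamped modes. The simplification is that the sign test replaces the rest of that proof.

For the convergence theorem (Theorem~\ref{thm:conv} and Corollary~\ref{cor:baseline}), we write the IRHC step as a variant of Polyak's heavy-ball method \cite{Polyak}. We then use the standard Lyapunov argument for that method \cite{ZK,iPiano}, which combines the descent lemma with a kinetic energy term. What makes this work for every $\eta<1$ is a relation between the IRHC gains, by which the feedback damping absorbs the entire discretization error. The closed-loop potential and the continuous-time Hamiltonian are those of \cite{HJT1}. Adding a small cross term to the latter is a classical device, see for example \cite{HZ}. We do not treat the mean-field setting of \cite{HJT1}.

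Section~\ref{sec:sys} fixes the models and the control tasks. Section~\ref{sec:stab} derives the feedback and proves the two results, and Section~\ref{sec:ex} applies them to the parameters used in \cite{HJT2}. Elementary bounds on the interaction terms are verified in the Appendix.

\section{Particle models and control tasks}\label{sec:sys}

Let $N\ge2$ and equip $E=(\R^d)^N$ with the inner product $\ip{v}{w}=\frac1N\sum_j v_j\cdot w_j$. Norms, adjoints and gradients on $E$ refer to this product. We write $\overline w=\frac1N\sum_jw_j$ for the mean of $w\in E$, and $a\mathbf 1=(a,\dots,a)$ for $a\in\R^d$. Given $\psi\in C(\R_+;\R_+)$ and $\mathcal V\in C^1(\R^d;\R)$ with odd gradient, set
\[
(\Psi(x)v)_i=\frac1N\sum_{j=1}^N\psi(|x_i-x_j|)(v_i-v_j),
\qquad
\Pot_{\mathrm{int}}(x)=\frac1{2N^2}\sum_{i,j=1}^N\mathcal V(x_i-x_j).
\]
Both models have the form
\begin{equation}\label{eq:open}
\dot x=v,\qquad \dot v=-\Psi(x)v-\nabla\Pot(x)+\cB u,
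\end{equation}
with a linear input operator $\cB\colon U\to E$.

\begin{Model}[Full actuation]\label{mod:full}
Here $\Pot=\Pot_{\mathrm{int}}$, $U=E$, and $\cB$ is surjective. We fix $\sigma>0$ with $\norm{\cB^*w}\ge\sigma\norm w$ for all $w\in E$, which is possible because $\cB^*$ is injective and $E$ is finite-dimensional.
\end{Model}

\begin{Model}[One external agent]\label{mod:agent}
Here $U=\R^d$, $B_0\in\R^{d\times d}$ is symmetric positive definite, and
\[
\cB u=(B_0u)\mathbf 1,\qquad
\Pot(x)=\Pot_{\mathrm{int}}(x)+\frac1{2N}\sum_{j=1}^Nx_j\cdot B_0x_j .
\]
\end{Model}

\begin{Prob}[Set-point]
In Model~\ref{mod:full}, drive $(x,v)$ to $(\xd,0)$ for a given $\xd\in E$.
\end{Prob}

\begin{Prob}[Center of mass]
In Model~\ref{mod:agent}, drive $(\overline x,\overline v)$ to $(\mxd,0)$ for a given $\mxd\in\R^d$. In this case we put $\xd=\mxd\mathbf 1$.
\end{Prob}

In both tasks there is an input $\hat u$ with $\cB\hat u=\nabla\Pot(\xd)$. This follows from surjectivity in the first task, and $\hat u=\mxd$ works in the second. We use the abbreviations
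\[
y=x-\xd,\qquad G(y)=\nabla\Pot(\xd+y)-\nabla\Pot(\xd),\qquad M=\cB\cB^* .
\]

\begin{Lemma}\label{lem:basic}
The vectors $\Psi(x)v$ and $\nabla\Pot_{\mathrm{int}}(x)$ have mean zero, and $\Psi(x)$ is self-adjoint. If $\psi\le\overline\psi$, then $0\le\Psi(x)\le\overline\psi I$. If $\nabla\mathcal V$ is $L$-Lipschitz, then so is $\nabla\Pot_{\mathrm{int}}$.
\end{Lemma}

These facts follow by symmetrizing the sums, see Appendix~\ref{app}.

\section{The controllers and their stability}\label{sec:stab}

\subsection{Derivation of the feedback}

We denote the time step by $h>0$; it is called $\Delta t$ in \cite{HJT1,HJT2}. The semi-explicit Euler scheme for \eqref{eq:open} is
\begin{equation}\label{eq:euler}
v^{l+1}=v^l-h\big(\Psi(x^l)v^l+G(y^l)\big)+h\cB(u^l-\hat u),
\qquad y^{l+1}=y^l+hv^{l+1}.
\end{equation}
Fix $c,\rho>0$ and regard $f=\frac h2\big(\norm{v^{l+1}}^2+c\norm{y^{l+1}}^2\big)$ as a function of $u^l$. The IRHC algorithm chooses $u^l=\hat u-\rho\nabla f(\hat u)$. By the chain rule,
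\[
\nabla f(\hat u)=h^2\cB^*\Big[(1+ch^2)\big(v^l-h\Psi(x^l)v^l-hG(y^l)\big)+ch\,y^l\Big].
\]
Hence the algorithm applies the feedback
\begin{equation}\label{eq:feedback}
u=\hat u-c_1\cB^*v-c_3\cB^*y+\theta c_2\cB^*\big(\Psi(x)v+G(y)\big)
\end{equation}
with $\theta=1$ and $c_2=\rho h^3(1+ch^2)$, where
\begin{equation}\label{eq:gains}
hc_1=c_2,\qquad (h^2+1/c)\,c_3=c_2 .
\end{equation}
As in \cite{HJT2}, we use the normalized gain $\eta=c_2\norm M$ as a parameter in place of $\rho$, and we assume throughout that
\[
h>0,\qquad c>0,\qquad 0<\eta<1 .
\]
The feedback \eqref{eq:feedback} is the \emph{IRHC controller} for $\theta=1$ and the \emph{IDA-PBC controller} for $\theta=0$. Inserting it into \eqref{eq:open} gives the \emph{continuous-time closed loop}
\begin{equation}\label{eq:closed}
\dot y=v,\qquad
\dot v=-(I-\theta c_2M)\big(\Psi(x)v+G(y)\big)-c_1Mv-c_3My .
\end{equation}
Inserting it into \eqref{eq:euler} gives the \emph{discrete-time closed loop}.

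\subsection{Convergence to the set-point}

We say that a closed loop \emph{converges exponentially} if there are $C,\gamma>0$ such that every solution satisfies
$\norm{y(t)}+\norm{v(t)}\le Ce^{-\gamma t}(\norm{y(0)}+\norm{v(0)})$ for $t\ge0$. In discrete time, $t=lh$.

\begin{theorem}[Set-point convergence]\label{thm:conv}
Consider Model~\ref{mod:full} with the IRHC controller and $0<\eta<1$. Let $\nabla\mathcal V$ be $L$-Lipschitz and let $\psi\le\overline\psi$ with $\overline\psi>0$. Put $\kappa=\sigma^2/(1-c_2\sigma^2)$ and assume that
\begin{equation}\label{eq:m}
m:=c_3\kappa-L>0 .
\end{equation}
\begin{enumerate}
\item[(i)] The continuous-time closed loop converges exponentially.
\item[(ii)] If $h\overline\psi\le2$, then the discrete-time closed loop converges exponentially.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T=I-c_2M$ and $S=T^{-1}M$. The eigenvalues of $M$ lie in $[\sigma^2,\eta/c_2]$. Therefore $T$ is positive definite, $S$ is self-adjoint, and
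\[
S\ge\kappa I,\qquad T^{-1}=I+c_2S .
\]
Define the closed-loop potential
\[
W(y)=\Pot(\xd+y)-\Pot(\xd)-\ip{\nabla\Pot(\xd)}{y}+\tfrac{c_3}2\ip{y}{Sy},
\]
so that $W(0)=0$ and $\nabla W(y)=G(y)+c_3Sy$. Since $G$ is $L$-Lipschitz by Lemma~\ref{lem:basic}, condition \eqref{eq:m} gives
\[
m\norm w^2\le\ip{\nabla W(y+w)-\nabla W(y)}{w}\le2c_3\ip{w}{Sw}.
\]
Integrating along a segment, we obtain
\begin{equation}\label{eq:descent}
\tfrac m2\norm w^2\le W(y+w)-W(y)-\ip{\nabla W(y)}{w}\le c_3\ip{w}{Sw}.
\end{equation}
Taking $y=0$ in these two displays shows that $W(w)$ is bounded above and below by positive multiples of $\norm w^2$, and that $\ip{\nabla W(w)}{w}\ge m\norm w^2$.

\medskip\noindent
\emph{Proof of (ii).} Because $hc_1=c_2$, the velocity update is
$v^{l+1}=T\big(v^l-h\Psi(x^l)v^l-hG(y^l)\big)-hc_3My^l$. Applying $T^{-1}$ turns it into the heavy-ball step
\begin{equation}\label{eq:hb}
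(I+c_2S)v^{l+1}=\big(I-h\Psi(x^l)\big)v^l-h\nabla W(y^l),
\end{equation}
in which $\norm{I-h\Psi(x^l)}\le1$ by Lemma~\ref{lem:basic}. We use \eqref{eq:descent} with $w=hv^{l+1}$, then \eqref{eq:hb}, and finally $c_2-h^2c_3=c_3/c$ from \eqref{eq:gains}:
\begin{align*}
W(y^{l+1})-W(y^l)
&\le\ip{h\nabla W(y^l)}{v^{l+1}}+h^2c_3\ip{v^{l+1}}{Sv^{l+1}}\\
&\le\norm{v^l}\norm{v^{l+1}}-\norm{v^{l+1}}^2-(c_2-h^2c_3)\ip{v^{l+1}}{Sv^{l+1}}\\
&\le\tfrac12\norm{v^l}^2-\tfrac12\norm{v^{l+1}}^2-\delta\norm{v^{l+1}}^2,
\qquad \delta:=c_3\kappa/c .
\end{align*}
Thus the energy $H_l=\frac12\norm{v^l}^2+W(y^l)$ satisfies
\begin{equation}\label{eq:energy}
H_{l+1}\le H_l-\delta\norm{v^{l+1}}^2 .
\end{equation}
By \eqref{eq:hb}, we also have $hm\norm{y^l}\le h\norm{\nabla W(y^l)}\le\norm{v^l}+\norm{T^{-1}}\norm{v^{l+1}}$. Hence there is a constant $C>0$ such that, for $l\ge1$,
\[
H_{l+1}\le H_l\le C\big(\norm{v^l}^2+\norm{v^{l+1}}^2\big)\le\tfrac C\delta\,(H_{l-1}-H_{l+1}).
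\]
So $H_{l+1}\le\frac C{C+\delta}H_{l-1}$. This proves (ii), since $H_l$ is comparable to $\norm{y^l}^2+\norm{v^l}^2$.

\medskip\noindent
\emph{Proof of (i).} The right-hand side of \eqref{eq:closed} is continuous and grows at most linearly, so solutions exist and extend to $[0,\infty)$. We do not need uniqueness. Along any solution,
\[
T^{-1}\dot v=-Dv-\nabla W(y),\qquad D=\Psi(x)+c_1S,
\]
where $c_1\kappa I\le D\le\beta I$ with $\beta=\overline\psi+c_1\norm S$. For $\varepsilon>0$, let
\[
H_\varepsilon=\tfrac12\ip{v}{T^{-1}v}+W(y)+\varepsilon\ip{y}{T^{-1}v}.
\]
Differentiation and Young's inequality give
\begin{align*}
\dot H_\varepsilon
&=-\ip{v}{Dv}+\varepsilon\big(\ip{v}{T^{-1}v}-\ip{y}{Dv}-\ip{y}{\nabla W(y)}\big)\\
&\le-\Big(c_1\kappa-\varepsilon\norm{T^{-1}}-\frac{\varepsilon\beta^2}{2m}\Big)\norm v^2-\frac{\varepsilon m}2\norm y^2 .
\end{align*}
For small $\varepsilon$, the last bracket is positive and $H_\varepsilon$ is comparable to $\norm y^2+\norm v^2$. Then $\dot H_\varepsilon\le-\gamma H_\varepsilon$ for some $\gamma>0$, which proves (i).
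\end{proof}

It remains to check that the hypotheses used in \cite{HJT2} imply \eqref{eq:m}.

\begin{Cor}\label{cor:baseline}
Let the model, the controller, $L$ and $\overline\psi$ be as in Theorem~\ref{thm:conv}, without assuming \eqref{eq:m}. Put $K=4L/\sigma^2$ and let $0<\eta<1$.
\begin{enumerate}
\item[(i)] If $K(h^2+1/c)\norm M<\eta$, then the continuous-time closed loop converges exponentially.
\item[(ii)] If $c>K\norm M/\eta$, then the discrete-time closed loop converges exponentially for every $0<h\le\min\{\sqrt{3/c},\,2/\overline\psi\}$.
\end{enumerate}
\end{Cor}

\begin{proof}
Since $\kappa\ge\sigma^2$, it suffices to show $c_3>K/4$. By \eqref{eq:gains}, $c_3=\eta/\big((h^2+1/c)\norm M\big)$. In case (i), this exceeds $K$. In case (ii), we have $h^2+1/c\le4/c$ and therefore $c_3\ge c\eta/(4\norm M)>K/4$.
\end{proof}

Corollary~\ref{cor:baseline} contains \cite[Theorem~3.3]{HJT2}. That theorem assumes in addition that $\psi$ has a positive lower bound and, in part (ii), that $\eta\le1/66$.

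\subsection{Decay rates of the center of mass}

We now turn to Model~\ref{mod:agent}, with either controller. The following reduction is the one in \cite[Lemma~3.4]{HJT2}. We include its proof for completeness.

\begin{Lemma}\label{lem:modes}
In an eigenbasis of $B_0$, the closed-loop equations for $(\overline y,\overline v)$ split into planar modes. For an eigenvalue $\lambda$ of $B_0$, put
\[
b=c_1\lambda^2,\qquad k=\lambda+c_3\lambda^2-\theta c_2\lambda^3 .
\]
Then $k>0$ and $0<hb<1$. The continuous- and discrete-time modes have the characteristic polynomials
\begin{equation}\label{eq:pq}
p(s)=s^2+bs+k,\qquad q(z)=(z-1)^2+hb(z-1)+h^2kz .
\end{equation}
\end{Lemma}

\begin{proof}
We have $\cB^*w=B_0\overline w$, so $Mw=(B_0^2\overline w)\mathbf 1$ and $\norm M=\norm{B_0}^2$. Hence $hb=c_2\lambda^2\le\eta<1$, which also gives $k>0$. By Lemma~\ref{lem:basic}, the mean of $\Psi(x)v+G(y)$ is $B_0\overline y$. The mean acceleration in \eqref{eq:closed} is therefore
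$-c_1B_0^2\overline v-(B_0+c_3B_0^2-\theta c_2B_0^3)\overline y$. Along an eigenvector for $\lambda$, the system matrices are
\[
A_{\mathrm{ct}}(\lambda)=\begin{pmatrix}0&1\\-k&-b\end{pmatrix},\qquad
A_{\mathrm{dt}}(\lambda)=\begin{pmatrix}1-h^2k&h(1-hb)\\-hk&1-hb\end{pmatrix},
\]
and their traces and determinants yield \eqref{eq:pq}.
\end{proof}

\begin{Def}
A mode is \emph{underdamped}, \emph{critically damped} or \emph{overdamped} if its characteristic polynomial has non-real roots, a double root, or two distinct real roots, respectively. The \emph{spectral decay rates} are
\[
\act=-\max_{p(s)=0}\operatorname{Re}s,\qquad
\adt=-\frac1h\ln\max_{q(z)=0}|z| .
\]
\end{Def}

The next theorem is \cite[Lemma~3.7]{HJT2}, with the critically damped case included in part (iii).

\begin{theorem}[Rate comparison]\label{thm:rates}
Consider Model~\ref{mod:agent} with the IRHC or the IDA-PBC controller, where $h,c>0$ and $0<\eta<1$. For every eigenvalue $\lambda$ of $B_0$, the following hold.
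\begin{enumerate}
\item[(i)] A mode that is overdamped in continuous time is overdamped in discrete time. A mode that is underdamped in discrete time is underdamped in continuous time.
\item[(ii)] If the discrete-time mode is underdamped, then $\adt>\act$.
\item[(iii)] If the continuous-time mode is overdamped or critically damped, then
\[
\adt<\tfrac1h\ln(1+h\act)<\act .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $p$ has real roots. Then $\alpha=\act$ satisfies $\alpha^2-b\alpha+k=0$, and $\alpha>0$ because $b,k>0$. At $z=1/(1+h\alpha)\in(0,1)$ we have $z-1=-h\alpha z$, and so
\begin{equation}\label{eq:sign}
q(z)=h^2z\,(z\alpha^2-b\alpha+k)=h^2z\,(z-1)\alpha^2<0 .
\end{equation}
Thus the monic quadratic $q$ has two distinct real roots, one of which exceeds $z$. This proves (iii) and the first claim of (i). The second claim of (i) follows by contraposition.

If $q$ has non-real roots, then so does $p$, and $\act=b/2$. The roots of $q$ have squared modulus $q(0)=1-hb<e^{-hb}$. Hence $\adt>b/2$, which is (ii).
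\end{proof}

The choice of $z$ has a simple explanation. Under the backward difference substitution $s=(1-1/z)/h$, the equation $q(z)=0$ becomes $zs^2+bs+k=0$. This is the characteristic equation of the continuous-time oscillator with its unit mass replaced by $z$. At a real root $s=-\alpha$ of $p$ we have $z<1$, and lowering the mass produces the sign in \eqref{eq:sign}.

\section{Parameter examples}\label{sec:ex}

We evaluate the two theorems for the parameters of \cite[Section~4]{HJT2}. No new simulations are involved.

For the center of mass, take the IRHC controller with $B_0=I$, $c=1$, $h=1/4$ and $\eta=1/2$. Then $b=2$ and $k=33/34$, so the mode is overdamped with $\act=1-1/\sqrt{34}\approx0.8285$. Theorem~\ref{thm:rates} gives $\adt<4\ln(1+\act/4)\approx0.753$, in agreement with the reported value $0.6334$.

The nonlinear experiment uses $\cB=I$, $\psi=1$, $c=100$, $h=0.05$ and a Morse potential for which one may take $L=7$. Here $c_3=80\eta$, $\kappa=1/(1-\eta)$ and $h\overline\psi\le2$. Theorem~\ref{thm:conv} therefore gives exponential convergence of both IRHC closed loops whenever $7/87<\eta<1$. This covers the discrete-time IRHC runs with $\eta=0.4$ and $\eta=0.5$, for which \cite{HJT2} has only numerical evidence. It does not cover the run with $\eta=1/66$.

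\section{Conclusion}

The comparison of decay rates for the center of mass reduces to the sign in \eqref{eq:sign} and the value $q(0)$. Under the assumptions of Theorem~\ref{thm:conv}, the convergence of the IRHC algorithm reduces to the energy inequality \eqref{eq:energy}, which holds on the whole range $0<\eta<1$. We have not optimized the resulting nonlinear decay rates, so they do not decide whether discrete or continuous time is faster for the full particle system.

\appendix
\section{Proof of Lemma~\ref{lem:basic}}\label{app}

For $w\in E$, write $w_{ij}=w_i-w_j$. Symmetrizing the sum defining $\Psi$ and differentiating $\Pot_{\mathrm{int}}$, we find
\[
\ip{\Psi(x)v}{w}=\frac1{2N^2}\sum_{i,j}\psi(|x_{ij}|)\,v_{ij}\cdot w_{ij},
\qquad
\ip{\nabla\Pot_{\mathrm{int}}(x)}{w}=\frac1{2N^2}\sum_{i,j}\nabla\mathcal V(x_{ij})\cdot w_{ij}.
\]
Both expressions vanish for $w=a\mathbf 1$, so the two means are zero. The first is symmetric in $v$ and $w$, and it is nonnegative for $v=w$. Moreover,
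\[
\frac1{2N^2}\sum_{i,j}|w_{ij}|^2=\norm w^2-|\overline w|^2\le\norm w^2 .
\]
This gives $\Psi(x)\le\overline\psi I$. Together with the Cauchy--Schwarz inequality, it also gives
\[
\ip{\nabla\Pot_{\mathrm{int}}(x)-\nabla\Pot_{\mathrm{int}}(x')}{w}
\le\frac L{2N^2}\sum_{i,j}|(x-x')_{ij}|\,|w_{ij}|\le L\norm{x-x'}\norm w,
\]
which is the Lipschitz bound. \qed

\end{document}
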